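# Caching for Small Populations Without a Traffic Model: A Sharp ln ln L Law for Hierarchical Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache with few users must learn from the requests of other caches. Wide pooling reacts quickly, narrow pooling preserves local taste, and the right scale may differ for every content. We determine the cost of not knowing this scale on arbitrary request traces fixed in advance.

A controller observes all $N$ requests at $L$ caches, grouped in a known balanced binary hierarchy. It competes with clairvoyant schedules made of *placements*, each of which stores one content throughout one cluster for a time interval. Suppose that a placement serves on average at least $q\ln\ln L$ requests, counted over its whole cluster. As $L\to\infty$, the largest fraction of the schedule's hits that an online policy can guarantee for all cache sizes, up to an additive $o(1)N$, is exactly the root $\varrho\in(0,1)$ of
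$$\varrho-1-\ln\varrho=1/q .$$
Our policy uses no extra memory. The converse holds for large caches, even when prefetching is free. We also give guarantees for correlated shot noise traffic, for unknown clusters with bounded overlap, and under a prefetching budget.

## I. Introduction

Moving a cache from a regional server to a base station shortens the path to its users, but removes most of the data on which its decisions rest. A fresh content may be requested many times in a city and less than once in a typical cell. The cell can then score a hit only by loading the content before any of its own users asks for it.

Leconte et al. [1] identified two opposing effects in this setting. Pooling the requests of $L$ statistically identical caches tracks popularity $L$ times faster, whereas pooling dissimilar caches hides local demand. They balanced the two by learning in clusters of one fixed size, using a known shot noise model. Real traffic need not have one right size. A news item may interest a country for an hour, while a lecture interests one campus for a month. We therefore ask: *how many requests does it take to find where and when a content should be cached, if nothing is assumed about the traffic?*

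### A. Counting Requests per Placement

Consider an operator who knows the future and issues instructions of the form "keep content $m$ in every cache of cluster $S$ during interval $I$." We call such an instruction a placement. It may create a million copies to serve a thousand requests. Almost every copy then goes unused, and no single cache has evidence that the decision was good. The cluster as a whole has ample evidence.

We therefore measure sample size in hits per placement. The clairvoyant operator may choose a different cluster and duration for each placement, so matching its performance requires finding the right scale separately for each content.

### B. Related Work

The shot noise model is studied in [2], and [1] gives an asymptotically optimal age-based threshold policy for it. When the request law is known and replacements are free, it is optimal to store the contents of highest conditional intensity [3], [4].

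Model-free results use other benchmarks. Classical paging [5] charges both the policy and its benchmark for the first local request for a content, and with small populations nearly all requests are of this kind. No-regret caching [6], [7] competes with a static configuration, which is of little use for ephemeral content. Dynamic regret bounds [8], [9], applied to each cache, charge for every copy that the benchmark loads. They become vacuous when copies outnumber requests, as happens in the prefetching simulations of [1]. The closest learning result we know is that of Herbster and Robinson [10] on changing graph labelings. It pays per cluster change, at a price at least logarithmic in the number of clusters.

Our tools have several sources. The update rule and its shifted-entropy potential come from online covering and paging [11], [12], and the rounding follows [13]. A price logarithmic in the number of scales also appears in the parking permit problem [14]. Our converse searches noise for dense rectangles, as scan statistics do [15]. For unknown clusters we combine semidefinite embeddings [16], the log-determinant regularizer [17] and dyadic intervals [18]. Matrix methods were applied to switching multitask learning in [19].

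### C. Our Contribution

We give a policy that competes with every schedule over a given family of clusters (Theorem 1). It respects every cache capacity, and its guarantee involves neither the catalog size nor the cache size.

Our main result is that on a balanced binary hierarchy this policy is asymptotically optimal, including the constant (Theorem 2). The critical sample size is $\ln\ln L$ hits per placement. Well above it, the policy obtains almost the hit probability of the schedule. Well below it, for large caches, a schedule can hit almost every request while every online policy hits almost none (Theorem 3).

We then return to three issues raised in [1].

- With equally spaced caches in its correlated shot noise model, and in the many contents regime, our policy approaches the optimum for known local popularities at a rate independent of $L$ (Theorem 4).
- A second policy needs no knowledge of the clusters, given bounds on the number of clusters per cache and of simultaneous placements per content (Theorem 5).
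- On the hierarchy, a budget of $B$ fetches per request costs at most $9F/B$ further hits, where $F$ is the number of copies placed by the schedule. A term of this order is unavoidable (Theorem 6).

## II. Requests Without a Popularity Model

There are $L$ caches, each holding at most $C$ contents of equal size. A *trace* is an arbitrary sequence $(m_t,l_t)$, $t=1,\dots,N$, where request $t$ asks for content $m_t$ at cache $l_t$. The request is a hit if that cache holds $m_t$ when it arrives.

An *online policy* sets all cache states before each request, using the earlier requests at all caches and its own randomness. The trace does not depend on this randomness. We write $H$ for the expected number of hits. Inserting one content into one cache is a *fetch*. Fetches are free until Section V, as in the analysis of [1].

Let $\mathcal S$ be a family of nonempty sets of caches, called *clusters*. A *placement* is a triple $(m,S,I)$, where $S\in\mathcal S$ and $I$ is an interval of request indices. It is active during $I$, when it reserves one slot in each cache of $S$.

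A *schedule* $\sigma$ is a finite collection of placements that never reserves more than $C$ slots in any cache. It may depend on the entire trace. We write

- $H(\sigma)$ for the number of indices $t$ such that some $(m_t,S,I)\in\sigma$ has $l_t\in S$ and $t\in I$;
- $P(\sigma)$ for the number of placements;
- $F(\sigma)=\sum_{(m,S,I)\in\sigma}|S|$ for the number of copies placed.

For example, any run of a policy that keeps the caches identical within each cluster of a partition is a schedule. This includes the clustered threshold policies of [1].

The *binary hierarchy* has $L=2^D$ caches at the leaves of a complete binary tree, and one cluster for each subtree. Each cache belongs to $D+1$ clusters, ranging from itself to the whole network.

## III. Cache Hit Rate With Cluster Scores

The controller keeps a score $w(m,S)\in[0,1]$ for each content and cluster, and a cache adds up the scores of its clusters. The feasible scores form the set
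$$\mathcal K=\Big\{w:\ 0\le w(m,S)\le1,\quad \sum_m\sum_{S\ni l}w(m,S)\le C\ \text{ for all } l\Big\}.$$
Given weights $\pi_S>0$, define the divergence
$$\Delta(u,w)=\sum_{m,S}\Big[(u(m,S)+\pi_S)\ln\frac{u(m,S)+\pi_S}{w(m,S)+\pi_S}-u(m,S)+w(m,S)\Big].$$

---

**Multiplicative Cluster Score (MCS) Policy.**

**Parameters.** Choose a step $\varepsilon>0$ and weights with $\sum_{S\ni l}\pi_S\le\kappa$ for every cache $l$. Start from $w=0$.

**Storage.** Cache $l$ holds content $m$ with probability
$$y(m,l)=\min\Big\{1,\sum_{S\ni l}w(m,S)\Big\}.$$

**Reinforcement.** After a request $(m,l)$, set $\tilde w=w$. If $y(m,l)<1$, then for every $S\ni l$ set
$$\tilde w(m,S)=w(m,S)+\varepsilon\,\big(w(m,S)+\pi_S\big).$$

**Restoring Capacity.** Replace $w$ by the minimizer of $\Delta(\cdot,\tilde w)$ over $\mathcal K$.

---

Lemma 7 in Appendix A realizes the storage probabilities without ever exceeding capacity. Only requested contents have nonzero scores. The last step is a separable convex program, and throughout the paper we treat such programs as solved exactly. In its solution each full cache charges a price $p_l\ge0$, the quantity $\tilde w(m,S)+\pi_S$ is multiplied by $\exp(-\sum_{l\in S}p_l)$, and the resulting score is clipped to $[0,1]$. A large cluster thus collects more requests but pays for more memory.

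**Theorem 1 (One Charge per Placement).** *Let $\rho_\varepsilon=\ln(1+\varepsilon)/\varepsilon$. For every trace and every schedule $\sigma$ over $\mathcal S$, MCS satisfies*
$$H\ \ge\ \rho_\varepsilon H(\sigma)-(1-\rho_\varepsilon)\kappa N-\frac1\varepsilon\sum_{(m,S,I)\in\sigma}\ln\Big(1+\frac1{\pi_S}\Big).\tag{1}$$
*If all clusters have at most $n$ caches, MCS makes at most $2\varepsilon n(1+\kappa)$ expected fetches after each request.*

*Proof.* See Appendix A. ∎

Since $\rho_\varepsilon\ge1-\varepsilon/2$ and $H(\sigma)\le N$, for $\kappa\le1$ we obtain
$$H\ \ge\ H(\sigma)-\varepsilon N-\frac1\varepsilon\sum_{(m,S,I)\in\sigma}\ln\Big(1+\frac1{\pi_S}\Big).\tag{2}$$

The weights are normalized at each cache separately. A placement therefore pays only for the choice among clusters that share a cache. Its content, its location in the network and its timing carry no further charge.

## IV. Aggregating at the Right Scale

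### A. The Price of an Unknown Scale

If $\mathcal S$ is a single partition, we may take $\pi_S=\kappa$, and the charge per placement does not depend on $L$. If all levels of the binary hierarchy are allowed, the charge is about $\ln D\approx\ln\ln L$. We now show that this charge is exactly right.

For $q>0$, let $\varrho(q)$ be the root in $(0,1)$ of $\varrho-1-\ln\varrho=1/q$. It increases continuously from 0 to 1. Its values at $q=1,10,100$ are about $0.16$, $0.62$ and $0.87$.

**Theorem 2 (The $\ln\ln L$ Law).** *Consider the binary hierarchy.*

*(i) Let $k>0$ and $\kappa\in(0,1]$, and set*
$$\rho=\varrho\Big(\frac{k}{\ln(1+(D+1)/\kappa)}\Big).$$
*For every $C$, MCS with $\pi_S=\kappa/(D+1)$ and $\varepsilon=1/\rho-1$ satisfies*
$$H\ge\rho H(\sigma)-\kappa N$$
*on every trace, for every schedule with $H(\sigma)\ge kP(\sigma)$. In particular, for fixed $q>0$ and $k=q\ln\ln L$, it achieves*
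$$H\ge\varrho(q)H(\sigma)-o(1)N\qquad(L\to\infty),$$
*uniformly in $C$, the trace and the schedule.*

*(ii) For every $q>0$ and $\rho>\varrho(q)$ there is $c>0$ with the following property. For all large $L$, and all $C$ large enough depending on $L$, every online policy has a trace and a schedule with $H(\sigma)\ge(q\ln\ln L)P(\sigma)$ and*
$$H<\rho H(\sigma)-cN .$$

*Proof.* See Appendix B. ∎

Part (ii) comes from traces that contain no signal at all.

**Theorem 3 (Hindsight Finds Clusters in Noise).** *Fix $q>0$ and $h,\zeta\in(0,1)$, and let $b=\frac1h\ln\frac1{1-h}$. For all large $L=2^D$, and all $C$ large enough depending on $L$, there are $K,N\ge1$ with the following property. On $N$ independent requests, each uniform over $K$ contents and $L$ caches:*

1. *every online policy has hit probability at most $h\,b\,\varrho(bq)+\zeta$;*
2. *with probability at least $1-\zeta$, some schedule over the binary hierarchy has $H(\sigma)\ge hN$ and $H(\sigma)\ge(q\ln\ln L)P(\sigma)$.*

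*Proof.* See Appendix B. ∎

A request lies in many rectangles of caches and times that have the same area, from wide and brief to narrow and long. Each uses the same amount of storage. In hindsight, one of them may happen to contain many requests for the same content. The function $\varrho$ records how large this chance surplus can be.

Letting $h\to0$ gives $b\to1$ and the constant in Theorem 2. Fixing $h$ close to 1 and then letting $q\to0$ gives the other extreme: the schedule hits almost everything, and online policies hit almost nothing.

### B. Correlated Shot Noise

Consider the correlated model of [1] in its large-$L$ form, with $L=2^D$ caches equally spaced on the unit circle. Contents are born at Poisson rate $\lambda$ from time 0 and live for a time $T$. Content $m$ has a uniform position $X_m$ and a volume $\mu_m$, all independent. The volumes have a common density with finite mean $\bar\mu$.

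While $m$ is alive, cache $l$ receives Poisson requests for it at rate $R_m^l/L$, where
$$R^l_m=\mu_m\,g(|X_m-l/L|).$$
The kernel $g\ge0$ is continuous, symmetric, 1-periodic and strictly decreasing on $[0,1/2]$, with integral 1. A content receives $V=\bar\mu T$ requests on average in the whole network.

The many contents regime is $\lambda\to\infty$ with $C/(\lambda T)\to\gamma\in(0,1)$. Choose $\theta$ with $\mathbb P(R_m^l\ge\theta)=\gamma$, and set
$$h_{\rm loc}=\mathbb E\big[R_m^l\mathbf 1(R_m^l\ge\theta)\big]/\bar\mu .$$
This is the optimal limiting hit probability when all local popularities are known.

For $0\le j\le D$, cut the circle into $2^j$ equal blocks, and call a nonempty union of consecutive blocks a *$j$-arc*. Run MCS on all arcs with $\pi_S=8^{-j}/2$, where $j$ is the least index for which $S$ is a $j$-arc. Let $h_\lambda$ be the lower limit of $\mathbb E H/\mathbb E N$ as the time horizon grows.

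**Theorem 4 (Global Speed With Local Accuracy).** *For $V\ge1$ and $\varepsilon>0$, in the many contents regime,*
$$\liminf_{\lambda\to\infty}h_\lambda\ \ge\ h_{\rm loc}-\varepsilon-\frac{3\log_2(4V)}{\varepsilon V}-\frac{2g(0)}{V}.$$

*Proof.* See Appendix C. ∎

With $\varepsilon$ tuned to $V$, the loss is $O(\sqrt{\log V/V})$ for large $V$. It is uniform in $L$, although a single cache sees only $V/L$ requests per content. The policy uses the order of the caches on the circle, but not the kernel, the volume law or the birth times.

### C. Unknown Clusters

Finding the clusters from the requests was left aside in [1]. This too can be done on arbitrary traces, at a larger charge per placement and a one-time charge per cache.

**Theorem 5 (Clusters Need Not Be Known).** *Fix integers $d,r\ge1$ and $\varepsilon\in(0,1]$. Let $J$ be the least positive integer with $2^{J-1}\ge16drJ/\varepsilon^2$, so that $J=O(\log(2dr/\varepsilon))$. There is an online policy, depending only on $L,C,d,r,\varepsilon$, such that*
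$$H\ \ge\ H(\sigma)-\varepsilon N-\frac{17dJ^2P(\sigma)+8drL}{\varepsilon}.$$
*This holds on every trace, for every family in which each cache belongs to at most $d$ clusters, and for every schedule over that family with at most $r$ simultaneously active placements of any one content. Each request requires one convex program of size polynomial in $L$, $J$ and $N$.*

*Proof.* See Appendix D. ∎

An unknown partition into $r$ clusters has $d=1$. The loss in hit probability is then at most $3\varepsilon$ once there are $17J^2/\varepsilon^2$ requests per placement and $8r/\varepsilon^2$ requests per cache, on average over the whole trace. Neither requirement grows with the network, the cache or the catalog.

## V. How Much to Prefetch

A request that reinforces a large cluster can trigger many fetches. Removing the upper levels of the hierarchy limits this traffic, and the removed clusters can be assembled from smaller ones.

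**Theorem 6 (Hit Rate Under a Fetch Budget).** *On the binary hierarchy, let $\varepsilon\in(0,1]$ and $B\ge4\varepsilon$. There is an MCS policy that makes at most $B$ expected fetches after each request and satisfies*
$$H\ \ge\ H(\sigma)-\varepsilon N-\frac{3P}{\varepsilon}\ln\log_2\frac{4F}{P}-\frac{9F}{B}$$
*for every trace and every nonempty schedule, where $P=P(\sigma)$ and $F=F(\sigma)$.*

*Conversely, consider any policy that obeys this budget and stores only previously requested contents. For every $P\ge1$ there are a trace and a schedule with $P$ placements for which $H(\sigma)-H\ge N/2\ge F/(2B)$.*

*Proof.* See Appendix E. ∎

Here $F/P$ is the mean cluster size used by the schedule, and $L$ does not appear. The schedule places $F/N$ copies per request. A budget of at least $9/\varepsilon$ times that amount makes the last term at most $\varepsilon N$.

## VI. Conclusions

Small populations do not prevent good hit rates, even without a traffic model, provided that good placements serve enough requests across their clusters. On a known binary hierarchy the required number is of order $\ln\ln L$, and $\varrho$ gives the exact worst-case tradeoff at that scale. The limit is approached slowly, so the finite bound in Theorem 2(i) is the one to use for a given network.

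Two questions remain. If the schedule must have hit probability at least a fixed $h$, we locate the best ratio only between $\varrho(q)$ and $b\,\varrho(bq)$. We also do not know whether an efficient policy for unknown clusters can pay $O(\log d)$ per placement, as MCS does for known ones.

## References

[1] M. Leconte, G. Paschos, L. Gkatzikis, M. Draief, S. Vassilaras and S. Chouvardas, "Placing dynamic content in caches with small population," *IEEE INFOCOM*, 2016. arXiv:1601.03926.

[2] S. Traverso et al., "Unravelling the impact of temporal and geographical locality in content caching systems," *IEEE Trans. Multimedia*, 2015.

[3] N. K. Panigrahy, P. Nain, G. Neglia and D. Towsley, "A new upper bound on cache hit probability for non-anticipative caching policies," *ACM TOMPECS*, 2022.

[4] M. Carrasco, A. Ferragut and F. Paganini, "Optimal local storage policy based on stochastic intensities and its large scale behavior," arXiv:2412.00279.

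[5] D. Sleator and R. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[6] G. Paschos, A. Destounis, L. Vigneri and G. Iosifidis, "Learning to cache with no regrets," *IEEE INFOCOM*, 2019.

[7] T. Si Salem, G. Neglia and S. Ioannidis, "No-regret caching via online mirror descent," arXiv:2101.12588.

[8] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[9] S. Fan, I-H. Hou and V. S. Mai, "Dynamic regret of randomized online service caching in edge computing," arXiv:2301.04128.

[10] M. Herbster and J. Robinson, "Online prediction of switching graph labelings with cluster specialists," arXiv:1806.06439.

[11] N. Buchbinder and J. Naor, "The design of competitive online algorithms via a primal-dual approach," *Found. Trends Theor. Comput. Sci.*, 2009.

[12] N. Buchbinder, S. Chen, J. Naor and O. Shamir, "Unified algorithms for online learning and competitive analysis," *COLT*, 2012.

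[13] A. Blum, C. Burch and A. Kalai, "Finely-competitive paging," *FOCS*, 1999.

[14] A. Meyerson, "The parking permit problem," *FOCS*, 2005.

[15] G. Walther, "Optimal and fast detection of spatial clusters with scan statistics," *Ann. Statist.*, 2010.

[16] E. Hazan, S. Kale and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," *COLT*, 2012.

[17] P. Christiano, "Online local learning via semidefinite programming," *STOC*, 2014.

[18] A. Daniely, A. Gonen and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

[19] M. Herbster, S. Pasteris and L. Tse, "Online multitask learning with long-term memory," arXiv:2008.07055.

[20] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[21] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

## Appendix A: Proof of Theorem 1

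We use the projection inequality for Bregman divergences [20, Lemma 11.3]. If $w'$ minimizes $\Delta(\cdot,\tilde w)$ over a convex set containing $u$, then
$$\Delta(u,w')\le\Delta(u,\tilde w).\tag{3}$$

**Lemma 7 (Rounding).** *Let $y,y'$ be finitely supported vectors with entries in $[0,1]$ and sums at most $C$. A random set of size at most $C$ with inclusion probabilities $y$ can be changed into one of size at most $C$ with inclusion probabilities $y'$, using at most $2\sum_m(y'_m-y_m)^+$ expected insertions.*

*Proof.* Perform all decreases first, by random evictions. Then treat the increases one at a time. To raise $y_m$ by $\delta$, insert $m$ with probability $\delta/(1-y_m)$ if it is absent. The tentative set has size $C+1$ with probability at most $\delta$, and its mean size is at most $C$.

While some set $A$ of size $C+1$ has positive probability, so does some set $A'$ of size below $C$. Choose $A'$ of least size, choose $m'\in A\setminus A'$, and let $p$ be the smaller of the two probabilities. Move mass $p$ from $A$ to $A\setminus\{m'\}$, and mass $p$ from $A'$ to $A'\cup\{m'\}$.

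This preserves the inclusion probabilities, costs $p$ expected insertions, and lowers the overflow probability by $p$. Each step permanently empties $A$ or $A'$, so the repair terminates. Its total cost is at most $\delta$. ∎

**Hits.** Only finitely many contents occur in the trace or the schedule, and we restrict all sums to them. Let $w_t$ be the scores before request $t$. Set $u_t(m,S)=1$ if a placement of $m$ on $S$ is active at $t$, and $u_t(m,S)=0$ otherwise. Then $u_t\in\mathcal K$. Put $u_0=u_{N+1}=0$ and $\eta=\ln(1+\varepsilon)$.

Let $y_t$ be the hit probability of MCS at request $t$, and let $\chi_t$ indicate a hit of $\sigma$. We claim that
$$\Delta(u_t,w_{t+1})-\Delta(u_t,w_t)\le\varepsilon y_t-\eta\chi_t+(\varepsilon-\eta)\kappa.\tag{4}$$
If $y_t=1$, the scores do not change and the right side is nonnegative. If $y_t<1$, reinforcement multiplies $w_t(m_t,S)+\pi_S$ by $1+\varepsilon$ for each $S\ni l_t$. This changes the divergence by
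$$\sum_{S\ni l_t}\Big[\varepsilon\big(w_t(m_t,S)+\pi_S\big)-\eta\big(u_t(m_t,S)+\pi_S\big)\Big],$$
which is at most the right side of (4). Inequality (3) then proves the claim.

Next consider changes in $u$. Switching $u(m,S)$ from 0 to 1 at score $w$ changes the divergence by $c_S-\ln(w+\pi_S)$, where $c_S$ depends only on $\pi_S$. Switching it back at score $w'$ changes the divergence by $-c_S+\ln(w'+\pi_S)$. Scores lie in $[0,1]$, so these two changes total at most $\ln(1+1/\pi_S)$. The number of such pairs is at most the number of placements of $m$ on $S$.

The divergence starts at 0 and ends nonnegative. Summing all changes gives
$$0\le\varepsilon H-\eta H(\sigma)+(\varepsilon-\eta)\kappa N+\sum_{(m,S,I)\in\sigma}\ln(1+1/\pi_S),$$
which is (1).

**Fetches.** The projection satisfies $w_{t+1}\le\tilde w$ in every coordinate. Otherwise $\min(w_{t+1},\tilde w)$ would be feasible and have smaller divergence. The storage probabilities therefore rise only when reinforcement occurs, and their total increase is at most
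$$\sum_{S\ni l_t}|S|\,\varepsilon\big(w_t(m_t,S)+\pi_S\big)\le\varepsilon n(1+\kappa).$$
Apply Lemma 7 at each cache. ∎

## Appendix B: Proofs of Theorems 2 and 3

### Proof of Theorem 2(i)

Every placement contributes $\ln(1+(D+1)/\kappa)$ to the sum in (1). Since $P(\sigma)\le H(\sigma)/k$, the definition of $\rho$ bounds this sum by $(\rho-1-\ln\rho)H(\sigma)$. With $\varepsilon=1/\rho-1$, the coefficient of $H(\sigma)$ becomes
$$\frac{-\ln\rho-(\rho-1-\ln\rho)}{1/\rho-1}=\rho .$$
This gives the finite bound.

For the limit, take $\kappa=1/\ln D$. Then $\ln(1+(D+1)/\kappa)\sim\ln\ln L$, so $\rho\to\varrho(q)$. Since $H(\sigma)\le N$, the remaining error is $o(1)N$. ∎

### Proof of Theorem 3

**Parameters.** Write $\psi(x)=x-1-\ln x$. Choose $\rho<1$ slightly above $\varrho(bq)$, so that $bq\,\psi(\rho)<1$. By continuity we can then choose $\beta$ slightly above $hb=\ln\frac1{1-h}$, and constants $q'$ and $\delta'$, such that
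$$1-e^{-\beta}>h,\qquad q'\,\frac{1-e^{-\beta}}{\beta}>q,\qquad q'\psi(\rho)<1,\tag{5}$$
$$\delta:=\beta\rho<\delta'<hb\,\varrho(bq)+\zeta .$$
Set
$$Q=\lceil q'\ln D\rceil,\qquad a=\rho Q,\qquad s=\lceil2\log_2D\rceil,\qquad d=\lfloor D/s\rfloor,\qquad K=\lceil C/\delta'\rceil .$$

**The trace.** Each of $K$ contents is requested at each cache by an independent Poisson process of rate $a$ on $[0,1)$. Order all requests by time. Given their number $N$, they are independent and uniform over contents and caches. Every online policy therefore hits each request with probability at most $C/K\le\delta'$. This proves the first assertion for every value of $N$.

**The schedule.** For $0\le i<d$, a *tile of shape $i$* is the product of a cluster of $2^{is}$ caches and a dyadic time interval of length $2^{-is}$. Measure area as number of caches times duration. Every tile has area 1, and the $L$ tiles of each shape partition the set of (cache, time) pairs.

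Let $p_j=e^{-a}a^j/j!$. From $Q!\le e\sqrt Q\,(Q/e)^Q$ we get
$$p_Q\ge\frac{e^{-Q\psi(\rho)}}{e\sqrt Q}=D^{-q'\psi(\rho)-o(1)} .$$
Since $d=D^{1-o(1)}$, condition (5) shows that $\varphi:=\delta/(d\,p_Q)\le1$ for large $D$.

Give each pair of a content and a tile an independent coin with heads probability $\varphi$. Make the pair a placement if its coin shows heads and the tile contains exactly $Q$ requests for the content. Each pair is chosen with probability $\delta/d$. For one content, the expected number of placements is thus $\delta L$, and the expected number of slots reserved at any cache and time is $\delta$.

**Its hits.** Fix a content. The Mecke formula [21, Theorem 4.1] states that a Poisson process $\xi$ with intensity measure $\nu$ satisfies
$$\mathbb E\sum_{x\in\xi}f(x,\xi)=\int\mathbb E f(x,\xi\cup\{x\})\,\nu(dx)$$
for measurable $f\ge0$. The expected number of covered requests is therefore $aL\,c_D$. Here $c_D$ is the probability that an extra request, added at a uniform point $x$ before the tiles are chosen, is covered.

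Let $T_i=S_i\times I_i$ be the tile of shape $i$ containing $x$. The clusters $S_i$ increase with $i$ and the intervals $I_i$ decrease. For $i<j$,
$$T_i\cap T_j\subseteq S_i\times I_{i+1},$$
and the set on the right has area $2^{-s}$. All pairwise overlaps thus lie in a set $X$ of area at most $d\,2^{-s}\le1/D$. With probability at least $1-a/D$, no original request for the content lies in $X$.

Let $E_i$ be the event that $T_i\setminus X$ contains exactly $Q-1$ original requests for the content and that the coin of $T_i$ shows heads. The sets $T_i\setminus X$ are disjoint, so these events are independent. Let $\theta_i\le1/D$ be the area of $T_i\cap X$. Since $p_{Q-1}=p_Q/\rho$,
$$\mathbb P(E_i)=\varphi\,p_{Q-1}\,e^{a\theta_i}(1-\theta_i)^{Q-1}=\frac\beta d\,\big(1+O(Q/D)\big).$$
When $X$ contains no original request, $x$ is covered exactly when some $E_i$ occurs. The estimates are uniform in $x$, so $c_D\to1-e^{-\beta}$. By (5), for all large $D$,
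$$c_D>h\qquad\text{and}\qquad\frac{a\,c_D}{\delta}=\frac{Q\,c_D}{\beta}>q\ln D>q\ln\ln L.\tag{6}$$

**Many contents.** Fix such a $D$ and let $C\to\infty$. The construction is independent and identically distributed across contents. By the law of large numbers,
$$N/K\to aL,\qquad P(\sigma)/K\to\delta L,\qquad H(\sigma)/K\to aL\,c_D$$
in probability.

The number of reserved slots is constant on each of the finitely many products of a cache and a finest time interval. On each of them, its ratio to $C$ tends to $\delta/\delta'<1$. Hence, with probability tending to 1, the placements form a schedule, $N\ge1$, and (6) gives both required inequalities.

For large $C$ this probability is at least $1-\zeta$. The same bound then holds conditionally on some value $N\ge1$, and we fix that value. ∎

### Proof of Theorem 2(ii)

Since $b\to1$ as $h\to0$, we can choose $h$ with $b\,\varrho(bq)<\rho$. Then choose $c,\zeta>0$ so small that
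$$hb\,\varrho(bq)+\zeta<(1-\zeta)(\rho h-c).$$
Suppose a policy satisfied $H\ge\rho H(\sigma)-cN$ for all the traces and schedules in question. On the random trace of Theorem 3, its hit probability would be at least the right side. By the same theorem it is at most the left side, a contradiction. ∎

## Appendix C: Proof of Theorem 4

There are at most $4^j$ $j$-arcs, so $\sum_S\pi_S\le1$ and (2) applies. Take $j=\min\{D,\lceil\log_2V\rceil\}$. Every $j$-arc satisfies
$$\ln(1+1/\pi_S)\le(j+1)\ln8\le3\log_2(4V).$$

The set $A_m=\{l:R_m^l\ge\theta\}$ is an arc or is empty. The expected number of requests for $m$ in $A_m$ is $Vh_{\rm loc}$. Let $A'_m$ be the union of the level-$j$ blocks contained in $A_m$. If $j=D$, then $A'_m=A_m$. Otherwise at most $2L\,2^{-j}\le2L/V$ caches are removed, each with request rate at most $\mu_mg(0)/L$. In both cases, at most $2g(0)$ expected requests per content are lost.

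Fix $\zeta\in(0,1)$, and make each content a *candidate* independently with probability $1-\zeta$. Admit a candidate if, at its birth, every cache belongs to $A'_{m'}$ for fewer than $C$ other living candidates $m'$. Place each admitted content $m$ on $A'_m$ for its lifetime, omitting empty placements. The admission rule ensures that this is a schedule.

At a birth time, the number of other living candidates covering a given cache is Poisson with mean at most $(1-\zeta)\gamma\lambda T$. These counts are independent of the new content's marks and requests. The rejection probability is therefore at most
$$p_\lambda=L\,\mathbb P\big(\mathrm{Poisson}((1-\zeta)\gamma\lambda T)\ge C\big),$$
which tends to 0 as $\lambda\to\infty$.

Over a time horizon $\tau$ we have $\mathbb EN\sim\lambda\tau V$ and $\mathbb EP(\sigma)\le\lambda\tau$. Counting only contents born before $\tau-T$ gives
$$\mathbb EH(\sigma)\ge\lambda(\tau-T)(1-\zeta)(1-p_\lambda)\big(Vh_{\rm loc}-2g(0)\big)^+ .$$
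Apply (2) to each realization and take expectations. Then let $\tau\to\infty$, $\lambda\to\infty$ and $\zeta\to0$, in this order. ∎

## Appendix D: Proof of Theorem 5

We encode the whole schedule in one fixed matrix and learn that matrix.

**Using each content's own clock.** Merge placements that have the same content and cluster and overlap in time. This preserves the hits and the hypotheses, and does not increase $P(\sigma)$.

Let $n_m(t)$ be the number of requests for $m$ before request $t$. Suppose that the interval of a placement of $m$ contains requests number $i,\dots,i'$ for $m$, counted over all caches. Shrink the placement to the indices $t$ with $i\le n_m(t)<i'$, and delete it if its interval contains fewer than two requests for $m$. This loses at most one hit per placement.

A *block* is an integer interval $[a2^j,(a+1)2^j)$ with integers $a\ge0$ and $0\le j<J$. The range $[i,i')$ splits into at most $2J+(i'-i)/2^{J-1}$ blocks $\Lambda$, which give *pieces* $(m,S,\Lambda)$. Each request occurs during at most $r$ placements of its content, so the differences $i'-i$ sum to at most $rN$. The number of pieces is therefore
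$$Z\le2JP(\sigma)+rN/2^{J-1}.\tag{7}$$

**The target matrix.** Matrix indices are caches $l$ and pairs $(m,\Lambda)$. Define vectors in $\mathbb R^{\mathcal S}$ by
$$v_l=\sum_{S\ni l}e_S,\qquad v_{(m,\Lambda)}=\sum_{S:\ (m,S,\Lambda)\text{ is a piece}}e_S ,$$
and let $U$ be their Gram matrix. Let $\Gamma$ be diagonal, with entry $d$ at caches and $r/J$ at pairs. Put $M^*=\Gamma+U$.

For a content with $n_m(t)\ge1$, let $x_{m,t}$ be the sum of the $J$ unit vectors indexed by the pairs $(m,\Lambda)$ with $n_m(t)\in\Lambda$. The corresponding sum of the vectors $v_{(m,\Lambda)}$ is the indicator vector of the clusters on which $m$ is placed at time $t$, after shrinking. There are at most $r$ such clusters. Consequently $x_{m,t}^\top M^*e_l$ is the number of slots reserved for $m$ at cache $l$, and $M=M^*$ satisfies
$$M_{ll}\le2d,\qquad x_{m,t}^\top Mx_{m,t}\le2r,\qquad\sum_m\big(x_{m,t}^\top Me_l\big)^+\le C.\tag{8}$$
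Here $l$ ranges over all caches and $m$ over previously requested contents.

**The policy.** For positive definite matrices, use the Bregman divergence
$$\Delta(A,M)=\operatorname{tr}(M^{-1}A-I)-\ln\det(M^{-1}A).$$
Set $\eta=\varepsilon/(16dr)$ and start with $M=dI$ on the cache indices. For each request $t$:

1. Append each index $i$ that occurs in some $x_{m,t}$ for the first time, with diagonal entry $\Gamma_{ii}$ and other entries zero.
2. Replace $M$ by the positive definite minimizer of $\Delta(\cdot,M)$ subject to (8).
3. Using Lemma 7, store $m$ at $l$ with probability $\min\{1,(x_{m,t}^\top Me_l)^+\}$.
4. Observe the request. If its content was requested before, put $x=x_{m_t,t}$, $e=e_{l_t}$ and $y=x^\top Me$. If also $y<1$, replace $M$ by $(M^{-1}-\eta G)^{-1}$, where $G=xe^\top+ex^\top$.

The minimizer exists because (8) is a closed convex condition satisfied by $\Gamma$, and the divergence has compact sublevel sets. There are at most $L+JN$ indices.

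**Analysis.** Let $\Phi=\Delta(M^*,M)$, with $M^*$ restricted to the current indices. Initially $\Phi\le\sum_lU_{ll}/d\le L$.

Appending an index $i$ increases $\Phi$ by $U_{ii}/\Gamma_{ii}-\ln(s_i/\Gamma_{ii})$, where $s_i$ is the Schur complement at $i$ in the enlarged $M^*$. Since $M^*\succeq\Gamma$, we have $s_i\ge\Gamma_{ii}$. All appended indices together therefore add at most $JZ/r$. By (3), projections do not increase $\Phi$.

Consider an update in step 4. The possibly nonzero eigenvalues of $M^{1/2}GM^{1/2}$ are
$$\omega_\pm=y\pm\sqrt{(x^\top Mx)(e^\top Me)} .$$
By (8) and the Cauchy–Schwarz inequality, $|\eta\omega_\pm|\le1/4$ and $\omega_+^2+\omega_-^2\le16dr$. In particular, the new matrix is positive definite.

Let $\chi_t$ indicate a hit of the shrunk schedule. Using $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$, the change in $\Phi$ is
$$-\eta\operatorname{tr}(GM^*)-\sum_\pm\ln(1-\eta\omega_\pm)\ \le\ -2\eta\chi_t+2\eta y+16\eta^2dr .$$
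The policy's hit probability at such a request is at least $y$. When there is no update, its hit probability is at least $\chi_t$: either $y\ge1$, or the content is new and $\chi_t=0$.

Summing over the requests and using $\Phi\ge0$ gives
$$H(\sigma)-P(\sigma)-H\ \le\ 8\eta drN+\frac{L+JZ/r}{2\eta}.$$
By (7) and the choices of $\eta$ and $J$, the right side is at most
$$\frac{\varepsilon N}2+\frac{8drL+16dJ^2P(\sigma)}{\varepsilon}+\frac{\varepsilon N}2 .$$
Finally, $P(\sigma)\le dJ^2P(\sigma)/\varepsilon$, which gives the stated bound. ∎

## Appendix E: Proof of Theorem 6

Let $n$ be the largest power of two not exceeding $\min\{L,B/(4\varepsilon)\}$. Run MCS on the clusters of size at most $n$. Give weight $1/2$ to clusters of size $n$, and weight $1/(2(i+1)(i+2))$ to clusters of size $2^i<n$. We may take $\kappa=1$, so Theorem 1 bounds the expected fetches after each request by $4\varepsilon n\le B$.

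Consider a placement with $|S|=2^i\le n$. Since $1+2(i+1)(i+2)\le(i+2)^3$, its charge in (2) is at most
$$\frac3\varepsilon\ln(i+2)=\frac3\varepsilon\ln\log_2(4|S|).$$

If $|S|>n$, then $n<L$, and hence $n>B/(8\varepsilon)$. Split the placement into $|S|/n$ placements on clusters of size $n$. This changes neither the hits nor the reserved slots, and the total charge is
$$\frac{|S|\ln3}{n\varepsilon}\le\frac{9|S|}B .$$
Sum these bounds over the placements. Jensen's inequality, applied to the positive concave function $x\mapsto\ln\log_2(4x)$ on $[1,\infty)$, gives the first assertion.

For the converse, let $k=\lceil L/B\rceil$. Request a new content $k$ times in a row, at independent uniform caches. Before the $i$-th of these requests, the policy holds at most $(i-1)B$ copies in expectation. Its expected number of hits is therefore at most
$$\frac{Bk(k-1)}{2L}\le\frac k2,$$
whereas one placement on all caches hits all $k$ requests.

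Repeat this with $P$ different contents. Then $N=Pk$ and $F=PL$, and on average over the trace $H(\sigma)-H\ge N/2\ge F/(2B)$. Some trace attains at least this average. ∎
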